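\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Exp}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\xave}{x_{\textup{ave}}}
\newcommand{\trace}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Broadcast gossip averaging on large tori:\\ a short proof of asymptotic unbiasedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of a result of Frasca and Fagnani: broadcast gossip, with or without collisions, is asymptotically unbiased on Cayley graphs of $\Z_{2n+1}^d$ with a fixed generating set. Here the bias is the mean square error of the limit value, for i.i.d.\ initial values with zero mean and unit variance. The proof follows two random walkers for a single step. It treats both algorithms at once and, unlike the earlier proofs, uses no information on the correlations between receptions at different nodes. For a fixed mixing parameter $q\in(0,1)$ it bounds the bias by $O(1/n)$, which is weaker than the best known bounds when $d\ge2$. On a ring with an odd number $N$ of nodes it is asymptotically sharp: both algorithms have bias $\frac{q}{(1-q)N}+O(N^{-2})$, whatever the broadcasting probability.
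\end{abstract}

\section{Introduction}
A wireless network can estimate the average of the values held by its nodes in a very simple way: randomly chosen nodes broadcast, and whoever hears a message moves its own value towards the received one. Such updates change the average, so the nodes end up agreeing on a value which contains a random error. One would like this error to be small when the network is large.

Frasca and Fagnani~\cite{FF} considered two algorithms of this kind. In the Broadcast Gossip Algorithm (BGA) one node transmits at a time. In the Collision Broadcast Gossip Algorithm (CBGA) many nodes transmit together, and their messages may collide. The main result of that paper~\cite[Theorem~4.5 and its analogue for the CBGA]{FF} is that both algorithms are asymptotically unbiased on Cayley graphs of growing tori with a fixed generating set.

Our first contribution is a short, self-contained proof of this result in its full generality. Up to an additive term $1/N$, where $N$ is the number of nodes, the bias is the probability that two stationary random walkers occupy the same node. The walkers are dependent, but they have the same mean step, so their difference has no drift. One quadratic test function then shows that the difference is rarely zero. As a second contribution, we use the equality case of this argument to find the leading term of the bias on odd rings. This confirms two observations made numerically in~\cite{FF}.

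\subsection*{Related works}
The BGA was analyzed in~\cite{FZ,AYSS}. The proof of unbiasedness in~\cite{FF} computes the evolution of the second moments for each algorithm, shows that it is a local perturbation of a translation-invariant Markov chain, and then invokes a perturbation theorem of Fagnani and Delvenne (see~\cite{FD}). A later martingale bound for the BGA~\cite{FF2} involves the spectral gap, and does not give unbiasedness in dimensions one and two.

The simplest earlier proof that we know is due to Frasca and Hendrickx~\cite{FH,FH2}; a related argument appears in~\cite{EPP}. They show that $(\sum_u x_u)^2+\gamma\sum_u x_u^2$ is a supermartingale for a suitable $\gamma$. Finding $\gamma$ takes two matrix inequalities: a lower bound on the decrease of the sum of squares, and an upper bound on the variance of the sum of all simultaneous updates. The latter depends on the joint law of the receptions. For the BGA it follows from the small number of simultaneous updates~\cite{FH}, while interference calls for a further analysis of correlations~\cite{FH2}. The proof below uses one scalar inequality, and the analysis of correlations disappears: the only quantity computed for each algorithm is the probability that one edge is used. Example~\ref{ex:slots} shows that our argument applies even when no useful $\gamma$ exists. The additional work in~\cite{FH,FH2} does yield more than the theorem of~\cite{FF}, namely bounds of order $1/N$ for all bounded initial conditions and for graphs other than tori. We do not recover those bounds.

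\smallskip
Our ingredients are classical. Second moments are commonly represented by two walkers in a common environment, both for the random average process~\cite{BRS} and in opinion dynamics~\cite{Ber,EPP}; the Markov chain of~\cite{FF} describes the difference of these walkers. For random walks in space-time random environments, this difference has been studied through Green functions~\cite{JRS} and test functions~\cite{DP}. Equating the stationary means of a quadratic function before and after one step is Kingman's device in queueing theory~\cite{K}. Our test function is the expected duration of the gambler's ruin, and its corner at zero is handled as in the discrete Tanaka formula. What we add is the observation that these tools settle the unbiasedness problem directly.

\subsection*{Paper structure}
Section~\ref{sec:alg} describes the algorithms, and Section~\ref{sec:tools} defines the bias and proves the one lemma that we need. Unbiasedness is proved in Section~\ref{sec:main}. Section~\ref{sec:ring} sharpens the result on rings, and Section~\ref{sec:concl} concludes.

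\subsection*{Notations and preliminaries}
Given integers $n,d\ge1$, put $m=2n+1$ and $N=m^d$. We identify $V_n=\{-n,\dots,n\}^d$ with the group $\Z_m^d$, and always read the coordinates of a group element as integers in $[-n,n]$. For $S\subseteq V_n\setminus\{0\}$, the Cayley graph $\G(n,S)$ has node set $V_n$ and an edge from $u-s$ to $u$ for all $u\in V_n$ and $s\in S$. We do not require $S=-S$. The \emph{range} of a nonempty finite set $S$ is $\ell=\max_{s\in S}\|s\|_\infty$. The symbol $\one$ stands for the all-ones vector, $*$ for transposition, and $\|\cdot\|$ for the Euclidean norm. We write $\Exp[W;A]$ for the expectation of $W$ times the indicator of the event $A$.

\section{Broadcast gossip algorithms}\label{sec:alg}
Each node $u$ of $\G(n,S)$ holds a real value $x_u(t)$, and a mixing parameter $q\in(0,1)$ is given. At every time $t=0,1,\dots$ a set of transmitters is drawn, independently of the past, in one of two ways.
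\begin{description}
\item[BGA.] There is one transmitter, uniformly distributed on $V_n$.
\item[CBGA.] The nodes transmit independently, each with probability $p\in(0,1)$.
\end{description}
Node $u$ \emph{hears} $v$ if $u$ is silent and $v$ is its only transmitting in-neighbor. The values are then updated by
\begin{equation}\label{eq:update}
x_u(t+1)=\begin{cases}(1-q)\,x_u(t)+q\,x_v(t)&\text{if $u$ hears $v$,}\\ x_u(t)&\text{if $u$ hears nobody.}\end{cases}
\end{equation}
Thus $x(t+1)=P(t)x(t)$ for i.i.d.\ stochastic matrices $P(t)$. To prove unbiasedness we retain only the following features of the algorithms.

\begin{definition}
A \emph{homogeneous scheme} on $\G(n,S)$ is an i.i.d.\ sequence of updates of the form~\eqref{eq:update}, in which each node hears at most one in-neighbor and, for some $r>0$,
\begin{equation}\label{eq:hom}
\Pr[u\text{ hears }u-s]=r\qquad\text{for all }u\in V_n,\ s\in S.
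\end{equation}
\end{definition}

The BGA is homogeneous with $r=1/N$, and the CBGA with $r=p(1-p)^{|S|}$.

\section{Mathematical tools}\label{sec:tools}
In this section we express the bias through a random probability vector, and then prove an inequality for driftless steps on a cycle.

\subsection{Mean square error}
Consider a homogeneous scheme, and let $\xave(t)=N^{-1}\one^*x(t)$. Then $\xave(t)=\rho(t)^*x(0)$, where $\rho(t)$ is the probability vector
\[
\rho(t)^*=N^{-1}\one^*P(t-1)\cdots P(0).
\]
Every node has $|S|$ incoming and $|S|$ outgoing edges, so~\eqref{eq:hom} gives $\one^*\Exp[P(t)]=\one^*$. Hence $\rho(t)$ is a bounded martingale, and it converges almost surely to a probability vector $\rho$. For every $x(0)$, bounded convergence gives
\[
\lim_{t\to\infty}\Exp\big[(\xave(t)-\xave(0))^2\big]=x(0)^*Bx(0),
\]
where $B=\Exp[(\rho-N^{-1}\one)(\rho-N^{-1}\one)^*]$. This is the matrix $B$ of~\cite{FF}. We call \emph{bias} its trace
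\begin{equation}\label{eq:trace}
\trace B=\Exp\|\rho\|^2-N^{-1},
\end{equation}
which is the limiting mean square error for i.i.d.\ initial values with zero mean and unit variance.

\begin{definition}[\cite{FF}]
An algorithm is \emph{asymptotically unbiased} on a sequence of graphs if $\trace B\to0$ along the sequence.
\end{definition}

Let $\tilde\rho$ be constructed like $\rho$, but from $P(1),P(2),\dots$. Then $\tilde\rho$ has the law of $\rho$, is independent of $P(0)$, and satisfies
\begin{equation}\label{eq:shift}
\rho^*=\tilde\rho^*P(0).
\end{equation}

\subsection{Driftless steps on a cycle}
\begin{lemma}\label{lem:cycle}
Let $Z,Z',D$ be bounded integer random variables. Suppose that $Z$ and $Z'$ have the same law, $|Z|<m$, $Z'\equiv Z+D \pmod m$, and $\Exp[D\mid Z]=0$. Then
\[
m\,\Exp\big[|D|;Z=0\big]\le\Exp[D^2].
\]
\end{lemma}
\begin{proof}
The function $g(z)=m|z|-z^2$ is nonnegative on $[-m,m]$ and negative elsewhere. On $[-m,m]$ it depends only on $z$ modulo $m$, because $g(z-m)=g(z)$ for $0\le z\le m$. Hence $g(Z+D)\le g(Z')$, and so $\Exp[g(Z+D)]\le\Exp[g(Z)]$. Since $\Exp[ZD]=0$, this reads
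\begin{equation}\label{eq:first}
m\,\Exp\big[|Z+D|-|Z|\big]\le\Exp[D^2].
\end{equation}
The difference $|Z+D|-|Z|$ equals $|D|$ if $Z=0$, and is at least $\sgn(Z)D$ otherwise. Since $\Exp[\sgn(Z)D;Z\ne0]=0$, we get
\begin{equation}\label{eq:second}
\Exp\big[|D|;Z=0\big]\le\Exp\big[|Z+D|-|Z|\big],
\end{equation}
and the lemma follows.
\end{proof}

\section{Broadcast with and without collisions}\label{sec:main}
In this section we bound the bias of every homogeneous scheme, and deduce the result of~\cite{FF}.

\begin{proposition}[Bias of homogeneous schemes]\label{prop:bound}
Let $S\subseteq V_n\setminus\{0\}$ be nonempty, with range $\ell$. Every homogeneous scheme on $\G(n,S)$ satisfies
\[
\trace B+\frac1N\le\frac{\ell}{(1-q)(2n+1)}.
\]
\end{proposition}
\begin{proof}
Permuting coordinates, we may assume that $a:=qr\sum_{s\in S}|s_1|$ is positive. Conditionally on $(\tilde\rho,P(0))$, let two independent walkers draw their positions $X,Y$ from $\tilde\rho$, and then move to $X',Y'$ by one step of the transition matrix $P(0)$. By~\eqref{eq:shift}, $X'$ and $Y'$ are two conditionally independent draws from $\rho$. Hence $(X',Y')$ has the same law as $(X,Y)$, and by~\eqref{eq:trace}
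\[
\kappa:=\Pr[X=Y]=\Exp\|\tilde\rho\|^2=\trace B+N^{-1}.
\]
Let $\xi$ and $\eta$ be the first coordinates of the steps $X-X'$ and $Y-Y'$, which lie in $S\cup\{0\}$. Define the integers
\[
Z=X_1-Y_1,\qquad Z'=X'_1-Y'_1,\qquad D=\eta-\xi .
\]
Then $Z$ and $Z'$ have the same law, $|Z|<m$, and $Z'\equiv Z+D\pmod m$. Note that $(X,Y)$ is independent of $P(0)$, because $\tilde\rho$ is. We need three facts about $D$.
\begin{enumerate}
\item[(i)] Given $(X,Y)$, each walker takes each step $s\in S$ with probability $qr$, by~\eqref{eq:hom}. Thus $\Exp[D\mid Z]=0$ and $\Exp|\xi|=a$.
\item[(ii)] Given $X=Y=u$, the walkers use the same row of $P(0)$. They separate only if $u$ hears some $u-s$ and exactly one of them moves, which has probability $2q(1-q)r$ for each $s$. Thus $\Exp[|D|;X=Y]=2(1-q)a\kappa$.
\item[(iii)] Given $(\tilde\rho,P(0))$, the variables $\xi$ and $\eta$ are i.i.d., so $\Exp[\xi\eta]\ge0$. Thus $\Exp[D^2]=2\Exp[\xi^2]-2\Exp[\xi\eta]\le2\ell a$.
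\end{enumerate}
Since $X=Y$ implies $Z=0$, Lemma~\ref{lem:cycle} yields $2m(1-q)a\kappa\le2\ell a$, which is the claim.
\end{proof}

\begin{theorem}[Unbiasedness of BGA and CBGA]\label{th:main}
Let $q,p\in(0,1)$, and let $S\subseteq\Z^d\setminus\{0\}$ be a finite set which generates the group $\Z^d$. Then the BGA and the CBGA are asymptotically unbiased on the sequence $\G(n,S\cap V_n)$.
\end{theorem}
\begin{proof}
Let $\ell$ be the range of $S$. For $n\ge\ell$ we have $S\cap V_n=S$, and Proposition~\ref{prop:bound} gives $0\le\trace B\le\frac{\ell}{(1-q)(2n+1)}\to0$.
\end{proof}

\begin{remark}[Growing neighborhoods]
The bound involves neither $p$ nor the degree. For fixed $q$, unbiasedness therefore persists if $p$ and the nonempty set $S$ vary with $n$, provided that $\ell=o(n)$. This condition cannot be dropped: the complete graph has $\ell=n$, and there the bias of both algorithms tends to $q/(2-q)$~\cite{FF}.
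\end{remark}

The next example separates our argument from the supermartingale method.

\begin{example}[Synchronized transmitters]\label{ex:slots}
Take the ring $\G(n,\{-1,1\})$ with $N$ divisible by $3$. At each time choose a residue class modulo $3$ uniformly, and let all its nodes transmit. This scheme is homogeneous with $r=1/3$, so $\trace B\le\frac{q}{(1-q)N}$.

On the other hand, the conclusion of~\cite[Theorem~1]{FH} is that, for all $t$ and $x(0)$,
\[
\Exp\big[(\xave(t)-\xave(0))^2\big]\le\frac{\gamma}{N+\gamma}\cdot\frac{\|x(0)-\xave(0)\one\|^2}{N}.
\]
Let $x(0)$ be the indicator of one residue class, so that the last fraction equals $2/9$. The first update changes the average by $2q/3$ with probability $1/3$, and by $-q/3$ otherwise. The left side at $t=1$ is then $2q^2/9$. Consequently every admissible $\gamma$ has $\gamma/(N+\gamma)\ge q^2$, and this estimate does not vanish as $N$ grows.
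\end{example}

\section{Ring graphs}\label{sec:ring}
Numerical computations in~\cite{FF} indicate that on rings the bias of both algorithms is of order $1/N$, and that for the CBGA it hardly depends on $p$. Both facts follow from a second look at the proof above.

\begin{proposition}[Ring graph -- Bias]
Let $d=1$, $S=\{-1,1\}$ and $N=2n+1\ge3$. For the BGA, and for the CBGA with any $p\in(0,1)$,
\[
\frac1{(1-q)N+q}\le\trace B+\frac1N\le\frac1{(1-q)N}.
\]
In particular, for fixed $q\in(0,1)$, $\trace B=\frac{q}{(1-q)N}+O(N^{-2})$ uniformly in $p$.
\end{proposition}
\begin{proof}
The upper bound is Proposition~\ref{prop:bound}, and we keep the notation of its proof. Inequalities~\eqref{eq:first} and~\eqref{eq:second} are equalities if, almost surely, no multiple of $m=N$ lies strictly between $Z$ and $Z+D$. As $|\xi|,|\eta|\le1$, such a multiple exists only if $\eta=-\xi\neq0$ and $X-\xi=Y$, that is, only if the walkers exchange places. Two nodes would then hear each other, which is impossible because transmitters hear nobody. So Lemma~\ref{lem:cycle} holds with equality. Here $Z=0$ means $X=Y$, and $\Exp[\xi^2]=a=2qr$, so (ii) and (iii) give
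\begin{equation}\label{eq:ring}
(1-q)Na\kappa=a-\Exp[\xi\eta].
\end{equation}

Let $\chi_u$ be the indicator that $u$ transmits at time $0$, and put
\[
h_u=(1-\chi_u)(\chi_{u-1}-\chi_{u+1}).
\]
Then $h_u=s$ if $u$ hears $u-s$, and $h_u=0$ if $u$ hears nobody. Therefore
\[
\Exp[\xi\eta]=q^2\sum_{u,v}\Pr[X=u,Y=v]\,\Exp[h_uh_v].
\]
The terms with $u=v$ add up to $2q^2r\kappa=qa\kappa$. We check that $\Exp[h_uh_v]\le0$ for $u\ne v$. In the BGA, two distinct receivers lie on opposite sides of the transmitter, so $h_uh_v\le0$. In the CBGA there are three cases.
\begin{itemize}
\item Two adjacent receivers are both silent, so they hear from opposite directions. Thus $h_uh_{u+1}\le0$.
\item If two nodes $u$ and $u+2$ are at distance two, then $N\ge5$ and the nodes $u-1,\dots,u+3$ are distinct. Thus $\Exp[h_uh_{u+2}]=-(1-p)^2\operatorname{Var}(\chi_{u+1})\le0$.
\item At larger distances, $h_u$ and $h_v$ are independent and have mean zero.
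\end{itemize}
Hence $\Exp[\xi\eta]\le qa\kappa$, and~\eqref{eq:ring} gives $\big((1-q)N+q\big)\kappa\ge1$.
\end{proof}

\section{Conclusion}\label{sec:concl}
On tori with a fixed generating set and a fixed $q\in(0,1)$, two facts suffice to make broadcast gossip asymptotically unbiased: all edges are used with the same probability, and a receiver keeps part of its own value. The first removes the drift between the two walkers, and the second separates them when they meet. Dependence between receptions at different nodes, such as that caused by collisions, plays no role in the proof. For $d\ge2$ we have used only one coordinate of the walkers, and we have not determined the optimal order of the bias over all homogeneous schemes.

\end{document}
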